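\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{A direct construction of Nash equilibria in non-linear Dynkin games with Bermudan strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textit{Abstract:} We give a short, self-contained proof of the theorem of Grigorova, Quenez and Yuan on Nash equilibria in two-player non-zero-sum Dynkin games with Bermudan strategies. In these games each agent prefers the other one to stop, and the non-linear evaluations are monotone, consistent, local and upper semicontinuous. The equilibrium is read off from the earliest time at which each agent can be made to stop, with no Snell envelope and no recursion. The pay-offs are upper semicontinuous at the horizon and dominated in $L^p$. If they are dominated from above only, as in the literal wording of the original theorem, we need a mild lower bound on the terminal pay-offs, and we show that the statement is false when this bound is omitted.

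\section{Introduction}

Stopping games go back to Dynkin \cite{Dynkin}. For non-zero-sum games with linear evaluations, Hamad\`ene and Zhang \cite{HZ} obtain a Nash equilibrium as the limit of two decreasing sequences of best responses, each computed from a Snell envelope. Their scheme has been extended to several players (cf.\ \cite{HH}) and to evaluations induced by backward SDEs (cf.\ \cite{GQ}). Laraki and Solan \cite{LS} follow another route, also in the linear case: they build $\varepsilon$-equilibria from the value processes of two auxiliary zero-sum games.

Grigorova, Quenez and Yuan \cite[Theorem 1]{GQY} treat general non-linear evaluations and Bermudan strategies. Their proof follows the scheme of \cite{HZ}. It applies at every step the non-linear optimal stopping theory of \cite{GQY0}, compares the successive best responses by induction, and passes to the limit in the equilibrium inequalities. Besides the nine properties (i)--(ix) assumed in the theorem, it uses the usual zero-one law and a right-continuity property of the evaluations (cf.\ \cite[Propositions 2 and 3]{GQY}).

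The present paper gives a direct proof. We call $S$ a \emph{concession time} of an agent if the opponent has a way of stopping after $S$ which makes it useless for the agent to wait beyond $S$. We show that:
\begin{itemize}
\item each agent has a smallest concession time;
\item whatever the opponent plays, each strategy of the agent can be replaced, without loss, by a concession time.
\end{itemize}
The theorem follows at once: the agent whose smallest concession time comes first stops at that time, and the other one plays the corresponding threat. No result on optimal stopping or on zero-sum games is used. Properties (vii) and (ix) and the two additional properties above are not needed either.

An equilibrium in which one player stops and the other threatens to punish is the one used in \cite{LS}, which is the closest work in method. What we add is that the value processes and their submartingale property can be replaced by two order arguments. The second of them improves a stopping time by pasting and by monotone limits, a classical device in optimal stopping (cf., e.g., \cite{CRS}).

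One point in the statement of \cite{GQY} requires care. The $L^p$ bound on the pay-offs is printed there without absolute values, whereas the semicontinuity of the evaluations is assumed only for families dominated in absolute value. If the bound is read with absolute values, our Theorem \ref{thm} contains the theorem of \cite{GQY}. If it is read literally, we need the lower bound (L) below on the terminal pay-offs. This bound is automatic when $p=\infty$, when the grid of stopping dates is a.s.\ finite, or when the filtration is left-continuous at the horizon. It cannot be omitted in general, because the literal statement has a counterexample.

Section \ref{sec:frame} recalls the strategies and the evaluations. Section \ref{sec:game} describes the game and contains the whole proof. The counterexample is in the Appendix.

\section{The framework}\label{sec:frame}

We keep the setting and the numbering of assumptions of \cite{GQY}. Fix $T\in(0,\infty)$, $p\in[1,\infty]$, and a probability space $(\Omega,\cf,P)$ with a complete right-continuous filtration $(\cf_t)_{t\in[0,T]}$. Random variables which agree a.s.\ are identified, and all relations between them hold a.s.

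We are given stopping times $0=\theta_0\le\theta_1\le\cdots$ with $\theta_k\uparrow T$, and we put $\cg:=\bigvee_k\cf_{\theta_k}$. A \textbf{Bermudan strategy} is a stopping time with values in the random grid $\{\theta_k:k\in\N\}\cup\{T\}$. We write $\Theta$ for the set of these strategies, and $\Theta_S:=\{\tau\in\Theta:\tau\ge S\}$ for $S\in\Theta$.

The grid has finitely many points in $[0,t]$ for each $t<T$. Hence it is closed, and each of its non-empty subsets has a least element. The set $\Theta$ is stable under countable infima and suprema. It is also stable under concatenation: if $\tau_n\in\Theta_S$ and $(A_n)$ is a countable partition of $\Omega$ in $\cf_S$, then $\sum_n\tau_n\one_{A_n}\in\Theta_S$.

\begin{definition}
A family $\phi=(\phi(\tau))_{\tau\in\Theta}$ of real random variables is \emph{admissible} if each $\phi(\tau)$ is $\cf_\tau$-measurable and $\phi(\tau)=\phi(\tau')$ on $\{\tau=\tau'\}$. It is \emph{$p$-integrable} if each $\phi(\tau)$ belongs to $L^p$.
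\end{definition}

An evaluation is a family of operators $\rho=(\rho_{S,\tau})_{S,\tau\in\Theta}$. In the following list, all times belong to $\Theta$, the variables $\eta,\eta',\eta_n$ belong to $L^p(\cf_\tau)$, and $\phi$ is any admissible $p$-integrable family.
\begin{itemize}
\item[(i)] $\rho_{S,\tau}$ maps $L^p(\cf_\tau)$ into $L^p(\cf_S)$.
\item[(ii)] $\rho_{S,\tau}[\eta]=\rho_{S',\tau}[\eta]$ on $\{S=S'\}$.
\item[(iii)] $\rho_{S,\tau}[\eta]=\eta$ if $S\ge\tau$.
\item[(iv)] $\rho_{S,\tau}[\eta]\le\rho_{S,\tau}[\eta']$ if $\eta\le\eta'$.
\item[(v)] $\rho_{S,S'}[\rho_{S',\tau}[\eta]]=\rho_{S,\tau}[\eta]$ if $S\le S'\le\tau$.
\item[(vi)] If $\tau,\tau'\in\Theta_S$ agree on $A\in\cf_S$, then $\rho_{S,\tau}[\phi(\tau)]=\rho_{S,\tau'}[\phi(\tau')]$ on $A$.
\item[(vii)] $\rho_{S,\tau}[\eta]\le\liminf_n\rho_{S,\tau}[\eta_n]$ if $\eta_n\uparrow\eta$.
\item[(viii)] If $\tau_n\in\Theta_S$, $\tau_n\uparrow\tau$ and $\sup_n|\phi(\tau_n)|\in L^p$, then
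\[
\limsup_n\rho_{S,\tau_n}[\phi(\tau_n)]\le\rho_{S,\tau}[\limsup_n\phi(\tau_n)].
\]
\item[(ix)] $\limsup_k\rho_{\theta_k,T}[\eta]\le\rho_{T,T}[\eta]$ for all $\eta\in L^p(\cf_T)$.
\end{itemize}
Properties (vii) and (ix) are listed only for the sake of the Appendix.

\section{The game problem}\label{sec:game}

Agent $i\in\{1,2\}$ has an evaluation $\rho^i$ and two admissible $p$-integrable families $X^i$, $Y^i$, which satisfy:
\begin{itemize}
\item[(A1)] $X^i(\tau)\le Y^i(\tau)$ for all $\tau\in\Theta$;
\item[(A2)] $X^i(T)=Y^i(T)$;
\item[(A3)] $\esssup_{\tau\in\Theta}X^i(\tau)$ and $\esssup_{\tau\in\Theta}Y^i(\tau)$ belong to $L^p$;
\item[(A4)] $\limsup_kX^i(\theta_k)\le X^i(T)$.
\end{itemize}
Agent $i$ receives $X^i$ when he or she ends the game and $Y^i$ otherwise, a tie being attributed to agent 1. Thus the strategies $\tau_1,\tau_2\in\Theta$ are assessed by
\begin{align*}
J_1(\tau_1,\tau_2)&:=\rho^1_{0,\tau_1\wedge\tau_2}\big[X^1(\tau_1)\one_{\{\tau_1\le\tau_2\}}+Y^1(\tau_2)\one_{\{\tau_2<\tau_1\}}\big],\\
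J_2(\tau_1,\tau_2)&:=\rho^2_{0,\tau_1\wedge\tau_2}\big[X^2(\tau_2)\one_{\{\tau_2<\tau_1\}}+Y^2(\tau_1)\one_{\{\tau_1\le\tau_2\}}\big].
\end{align*}

\begin{definition}
A \emph{Nash equilibrium point} is a pair $(\tau_1^*,\tau_2^*)\in\Theta^2$ such that $J_1(\tau,\tau_2^*)\le J_1(\tau_1^*,\tau_2^*)$ and $J_2(\tau_1^*,\tau)\le J_2(\tau_1^*,\tau_2^*)$ for every $\tau\in\Theta$.
\end{definition}

The lower bound announced in the Introduction is:
\begin{itemize}
\item[(L)] For $i=1,2$, there is $\zeta^i\in L^p(\cg)$ with $\zeta^i\le X^i(T)$.
\end{itemize}

\begin{theorem}\label{thm}
Let $\rho^1$ and $\rho^2$ satisfy \textup{(i)--(vi)} and \textup{(viii)}, and let the pay-offs satisfy \textup{(A1)--(A4)} and \textup{(L)}. Then the game has a Nash equilibrium point.
\end{theorem}

\begin{remark}\label{rk:L}
If (A3) holds for $|X^i|$, then (L) follows from (A4), with $\zeta^i=\limsup_kX^i(\theta_k)$. Condition (L) also holds if the $X^i(T)$ are bounded below, hence always when $p=\infty$. Finally, it holds with $\zeta^i=X^i(T)$ if $\cg=\cf_T$. This is the case when $\cf_T=\bigvee_{t<T}\cf_t$, and when a.s.\ $\theta_k=T$ for some $k$.
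\end{remark}

We first make the roles of the agents symmetric. For $S\in\Theta$ and $\tau,\nu\in\Theta_S$, where $\tau$ is the strategy of agent $i$ and $\nu$ that of the opponent, put
\[
R^i(\tau,\nu):=X^i(\tau)\one_{\{\tau<\nu\}}+Y^i(\nu)\one_{\{\nu\le\tau\}},
\qquad
K^i_S(\tau,\nu):=\rho^i_{S,\tau\wedge\nu}[R^i(\tau,\nu)].
\]
By (A1) and (iv),
\begin{equation}\label{eq:sym}
J_1(\tau_1,\tau_2)\le K^1_0(\tau_1,\tau_2),\qquad J_2(\tau_1,\tau_2)=K^2_0(\tau_2,\tau_1).
\end{equation}
By (A2), the first relation is an equality if $P(\tau_1=\tau_2<T)=0$. Until the proof of Theorem \ref{thm} we consider a single agent and drop the index $i$. The two lemmas below translate the assumptions into properties of $K$.

\begin{lemma}\label{lem:basic}
Let $S,S'\in\Theta$, $\tau,\nu\in\Theta_S$ and $\tau',\nu'\in\Theta_{S'}$.
\begin{itemize}
\item[a)] $K_S(\tau,\nu)=R(\tau,\nu)$ on $\{\tau\wedge\nu=S\}$.
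\item[b)] If $(S,\tau,\nu)=(S',\tau',\nu')$ on $A\in\cf_{S\wedge S'}$, then $K_S(\tau,\nu)=K_{S'}(\tau',\nu')$ on $A$.
\item[c)] If $S=S'$ and $K_S(\tau,\nu)\le K_S(\tau',\nu')$, then $K_0(\tau,\nu)\le K_0(\tau',\nu')$.
\end{itemize}
\end{lemma}

\begin{proof}
Statement a) follows from (ii) and (iii). Statement c) follows from (iv), since $K_0=\rho_{0,S}[K_S]$ by (v).

For b), property (ii) allows us to replace both $S$ and $S'$ by $S\wedge S'$, so we assume $S=S'$. Let $\alpha:=\tau\wedge\nu$ and $\alpha_A:=\alpha\one_A+T\one_{A^c}$. The family $\phi(\beta):=R(\tau,\nu)\one_{\{\beta=\alpha\}}+X(\beta)\one_{\{\beta\ne\alpha\}}$ is admissible and $p$-integrable, and $\phi(T)=X(T)$ by (A2). Applying (vi) to $\alpha$ and $\alpha_A$, we get
\[
K_S(\tau,\nu)=\rho_{S,\alpha_A}\big[R(\tau,\nu)\one_A+X(T)\one_{A^c}\big]\quad\text{on }A.
\]
The right-hand side depends on $(\tau,\nu)$ only through its restriction to $A$.
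\end{proof}

\begin{lemma}\label{lem:usc}
If $\nu\in\Theta$ and $\tau_n\uparrow\tau$ in $\Theta$, then $\liminf_nK_0(\tau_n,\nu)\le K_0(\tau,\nu)$.
\end{lemma}

\begin{proof}
Put $\alpha_n:=\tau_n\wedge\nu$ and $\alpha:=\tau\wedge\nu$. After passing to a subsequence, there is an admissible $p$-integrable family $\bar X\ge X$ such that
\begin{equation}\label{eq:bar}
\sup_n|\bar X(\alpha_n)|\in L^p,\qquad\limsup_k\bar X(\theta_k)\le X(T).
\end{equation}
If (A3) holds for $|X|$, take $\bar X=X$. In general, take $\bar X(\beta):=X(\beta)\vee E[\zeta\,|\,\cf_\beta]$, with $\zeta$ from (L). The martingale $E[\zeta\,|\,\cf_{\alpha_n}]$ is bounded if $p=\infty$ and converges in $L^p$ otherwise, so it has a subsequence dominated in $L^p$. Moreover, $E[\zeta\,|\,\cf_{\theta_k}]\to\zeta\le X(T)$. Thus \eqref{eq:bar} follows from (A3) and (A4).

Consider the admissible $p$-integrable family
\[
\phi(\beta):=\bar X(\beta)\one_{\{\beta<\alpha\}}+R(\tau,\nu)\one_{\{\beta\ge\alpha\}}.
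\]
The pay-off $R(\tau_n,\nu)$ equals $X(\alpha_n)$ on $\{\alpha_n<\alpha\}$ and $R(\tau,\nu)$ on $\{\alpha_n=\alpha\}$, so $R(\tau_n,\nu)\le\phi(\alpha_n)$. We also have $\limsup_n\phi(\alpha_n)\le R(\tau,\nu)$. This is clear where $\alpha_n=\alpha$ for some $n$. Elsewhere, $\alpha_n=\theta_{k_n}$ with $k_n\to\infty$ and $\tau=\nu=T$, so it follows from \eqref{eq:bar} and (A2). By (iv) and (viii),
\[
\liminf_nK_0(\tau_n,\nu)\le\limsup_n\rho_{0,\alpha_n}[\phi(\alpha_n)]\le\rho_{0,\alpha}[R(\tau,\nu)]=K_0(\tau,\nu).\qedhere
\]
\end{proof}

\begin{definition}
A time $S\in\Theta$ is a \emph{concession time} of the agent if there is $\nu\in\Theta_S$, called a \emph{threat}, such that
\[
\nu>S\ \text{ on }\{S<T\},\qquad\text{and}\qquad K_S(\tau,\nu)\le X(S)\ \text{ for all }\tau\in\Theta_S.
\]
\end{definition}

By (A2), the first condition implies $R(S,\nu)=X(S)$. In particular, $T$ is a concession time, with threat $T$.

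\begin{proposition}\label{prop:min}
Each agent has a smallest concession time.
\end{proposition}

\begin{proof}
The essential infimum $\sigma$ of all concession times is the infimum of a sequence $(S_n)$ of them, so $\sigma\in\Theta$. This infimum is a.s.\ attained, because the $S_n$ take their values in the grid. Hence the sets $A_n:=\{S_n=\sigma\}\setminus\bigcup_{m<n}\{S_m=\sigma\}$ form a partition of $\Omega$ in $\cf_\sigma$. Let $\nu_n$ be a threat for $S_n$, and put $\nu:=\sum_n\nu_n\one_{A_n}\in\Theta_\sigma$. Then $\nu>\sigma$ on $\{\sigma<T\}$. For $\tau\in\Theta_\sigma$, Lemma \ref{lem:basic}\,b) gives
\[
K_\sigma(\tau,\nu)=K_{S_n}(\tau\vee S_n,\nu_n)\le X(S_n)=X(\sigma)\quad\text{on }A_n.
\]
Thus $\sigma$ is a concession time.
\end{proof}

\begin{proposition}\label{prop:improve}
For all $\tau,\nu\in\Theta$, there is a concession time $S$ such that $K_0(\tau,\nu)\le K_0(S,\nu)$.
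\end{proposition}

\begin{proof}
Let $D:=\{\beta\in\Theta:K_0(\beta,\nu)\ge K_0(\tau,\nu)\}$, which contains $\tau$. The essential supremum of a non-empty totally ordered subset of $D$ is the limit of a non-decreasing sequence from this subset, so it belongs to $D$ by Lemma \ref{lem:usc}. By Zorn's lemma, $D$ has a maximal element $S$. We show that $S$ is a concession time, with threat $\nu\vee S$.

Replacing $S$ by $T$ on $\{\nu\le S\}$ changes neither $S\wedge\nu$ nor $R(S,\nu)$. By maximality, $S=T$ on this set. In other words, $\nu>S$ on $\{S<T\}$.

Now let $\beta\in\Theta_S$ and $A:=\{K_S(\beta,\nu\vee S)>X(S)\}\in\cf_S$. By Lemma \ref{lem:basic}\,a), we have $\beta>S$ on $A$. Hence $A\subset\{S<T\}=\{S<\nu\}$, and so $A\in\cf_{S\wedge\nu}$. Put $S':=\beta\one_A+S\one_{A^c}\in\Theta_S$. Statements a) and b) of Lemma \ref{lem:basic} give
\begin{align*}
K_{S\wedge\nu}(S',\nu)&=K_S(\beta,\nu\vee S)>X(S)=K_{S\wedge\nu}(S,\nu)&&\text{on }A,\\
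K_{S\wedge\nu}(S',\nu)&=K_{S\wedge\nu}(S,\nu)&&\text{on }A^c.
\end{align*}
By statement c), $S'\in D$, so $S'=S$ by maximality. Since $S'>S$ on $A$, we conclude that $P(A)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
Let $\sigma_i$ be the smallest concession time of agent $i$, and let $\nu_i$ be a threat for it. Put $\sigma:=\sigma_1\wedge\sigma_2$, $B_1:=\{\sigma_1\le\sigma_2\}$ and $B_2:=\{\sigma_2<\sigma_1\}$. These sets belong to $\cf_\sigma$, so we can define $\tau_1^*,\tau_2^*\in\Theta_\sigma$ by
\[
(\tau_1^*,\tau_2^*):=
\begin{cases}
(\sigma_1,\nu_1)&\text{on }B_1,\\
(\nu_2,\sigma_2)&\text{on }B_2.
\end{cases}
\]
Then $\tau_1^*\wedge\tau_2^*=\sigma$ and $P(\tau_1^*=\tau_2^*<T)=0$. In view of \eqref{eq:sym}, it is enough to prove that, for $\{i,j\}=\{1,2\}$ and $\tau\in\Theta$,
\begin{equation}\label{eq:goal}
K^i_0(\tau,\tau_j^*)\le K^i_0(\tau_i^*,\tau_j^*).
\end{equation}
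By Proposition \ref{prop:improve}, we may assume that $\tau$ is a concession time of agent $i$. Then $\tau\ge\sigma_i\ge\sigma$, and statements a) and b) of Lemma \ref{lem:basic} give
\begin{align*}
K^i_\sigma(\tau,\tau_j^*)&=K^i_{\sigma_i}(\tau,\nu_i)\le X^i(\sigma_i)=K^i_\sigma(\tau_i^*,\tau_j^*)&&\text{on }B_i,\\
K^i_\sigma(\tau,\tau_j^*)&=Y^i(\sigma)=K^i_\sigma(\tau_i^*,\tau_j^*)&&\text{on }B_j.
\end{align*}
Statement c) now yields \eqref{eq:goal}.
\end{proof}

\begin{remark}
The proof uses (viii) only for $S=0$. It uses neither the inequality $X^2\le Y^2$ in (A1) nor the bounds on $Y^1$ and $Y^2$ in (A3).
\end{remark}

\begin{remark}
Condition (L) enters only in Lemma \ref{lem:usc}. It can be omitted if the evaluations are continuous from above, in the sense that $\rho^i_{0,\alpha}[\eta\vee(-m)]\downarrow\rho^i_{0,\alpha}[\eta]$ as $m\to\infty$, for all $\alpha\in\Theta$ and $\eta\in L^p(\cf_\alpha)$. Indeed, the proof of that lemma with $\bar X=X\vee(-m)$ gives $\liminf_nK_0(\tau_n,\nu)\le\rho_{0,\alpha}[R(\tau,\nu)\vee(-m)]$, and we let $m\to\infty$.
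\end{remark}

\section{Appendix}

The following example is not part of the proof. It shows that, with the one-sided bound (A3), condition (L) cannot be removed from Theorem \ref{thm}, even if (vii) and (ix) are added.

\begin{proposition}
For each $p\in[1,\infty)$, there is a game which satisfies \textup{(i)--(ix)} and \textup{(A1)--(A4)} and has no Nash equilibrium point.
\end{proposition}

\begin{proof}
Let $\cf_t$ be $P$-trivial for $t<T$, and let $\cf_T$ carry a standard Gaussian variable $G$. Take $\theta_k:=T(1-2^{-k})$. All stopping times are then deterministic, and $\Theta=\{\theta_0,\theta_1,\dots\}\cup\{T\}$. For $x\in\mathbb{R}$ and $\eta\in L^p(\cf_T)$, put
\[
u_{\theta_n}(x):=(x+n)\wedge0,\qquad
u_T(\eta):=\begin{cases}-1&\text{if }P(\eta\le G)=1,\\0&\text{otherwise.}\end{cases}
\]
Both agents use the evaluation
\[
\rho_{\theta_k,\tau}[\eta]:=u_\tau(\eta)-k\ \text{ if }\theta_k<\tau,\qquad\rho_{S,\tau}[\eta]:=\eta\ \text{ if }S\ge\tau.
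\]
Properties (i)--(iv) and (vi) are immediate. Property (v) holds because $u_\tau\le0$ and $u_{\theta_m}(y-m)=y$ for $y\le0$. For (vii), note that $u_{\theta_n}$ is continuous, and that if $\eta_n\uparrow\eta$ and $P(\eta>G)>0$, then $P(\eta_n>G)>0$ for large $n$. In (viii), we need only consider $S=\theta_k$ and $\tau_n\uparrow T$ with all $\tau_n<T$. The left-hand side is then at most $-k$. The right-hand side equals $-k$, because $\limsup_n\phi(\tau_n)$ is a real constant and $G$ is unbounded below. The left-hand side of (ix) is $-\infty$.

Both agents have the pay-offs
\[
X(\theta_k):=-k-\frac1{k+1},\qquad Y(\theta_k):=-k,\qquad X(T)=Y(T):=G,
\]
which satisfy (A1)--(A4). If the game ends at $\theta_k$, the assessment at time $0$ is $-1/(k+1)$ for the agent who ends it, and $0$ for the other one. By switching to $\theta_{k+1}$, the former obtains $-1/(k+2)$ or $0$, which is strictly better. If both agents play $T$, each obtains $-1$, and agent 1 obtains $-1/2$ by switching to $\theta_1$. Hence no pair is a Nash equilibrium point.
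\end{proof}

The two additional properties used in \cite{GQY} also hold in this example, since $\cf_S$ is trivial for $S<T$ and every non-increasing sequence in $\Theta$ is eventually constant.

\end{document}
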